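# AN IMPLICIT FUNCTION THEOREM FOR NON-SMOOTH SEMIVECTORIAL BILEVEL PROBLEMS UNDER CONSTANT RANK AND SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semivectorial bilevel problems whose lower level has $C^2$ inequality constraints and objectives that are maxima of finitely many $C^2$ functions. Consider a strictly efficient point satisfying the Mangasarian–Fromovitz, constant rank and strong second-order conditions. We prove that near this point there is a Lipschitz map $R(x,y)$ whose values are efficient for the parameter $x$ and which equals $y$ whenever $y$ is efficient. This gives an implicit reformulation in the original variables, without convexity, strict complementarity or uniqueness of weights. The construction is explicit under linear independence. It is global for strongly convex objectives and convex constraints, under the Slater and constant rank conditions, when the upper-level set is compact. We also show that constant rank cannot be omitted, and that $R$ cannot in general respect the dominance constraints of the Charnes–Cooper scalarization.

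**Keywords.** Charnes–Cooper scalarization; Constant rank; Efficient solution; Lipschitz retraction; Semivectorial bilevel programming.

## 1. Introduction

The semivectorial bilevel problem of Bonnel and Morgan [1] is

$$\min_{x,y} F(x,y)\quad\text{s.t.}\quad x\in X,\ y\in\Phi(x). \tag{SVBOP}$$

Here $X\subseteq\mathbb R^n$ is closed, and $\Phi(x)\subseteq\mathbb R^m$ is the efficient set of

$$\min_y\ (f_1(x,y),\dots,f_s(x,y))\quad\text{s.t.}\quad y\in\Upsilon(x). \tag{P[x]}$$

For $s=1$, a classical approach substitutes the lower-level solution into $F$. A local solution is a Lipschitz function of $x$ under the strong second-order condition, combined with linear independence [2] or with the Mangasarian–Fromovitz and constant rank conditions [3, 4]. For $s>1$, the set $\Phi(x)$ is usually a nonconvex continuum. Three lines of work address this difficulty.

- **Weighted sums.** The weights become upper-level variables [5, 6]. This misses nonconvex parts of the front and can create artificial local minimizers [7].
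- **Reformulations without weights.** El-Yahyaoui and Lafhim [8], and El-Yahyaoui, El Idrissi, Kalmoun and Lafhim [9], use the Charnes–Cooper solution map
$$S(x,y)=\operatorname*{argmin}_{w\in\Xi(x,y)}\sum_k f_k(x,w),\qquad \Xi(x,y)=\{w\in\Upsilon(x):f(x,w)\le f(x,y)\}.$$
Its values are efficient, and efficiency of $y$ means $y\in S(x,y)$. The analysis in [9] assumes a closed graph for $\Phi$, the Aubin property of $\Xi$, and calmness of two constraint systems. Smoothed merit functions give approximate reformulations [10].
- **Structure of efficient sets.** Manifold and stratification results, going back to Smale [11], use rank or genericity assumptions [12, 13]. Without them, even strongly convex quadratics have singular Pareto sets [6, 13]. Contractibility is known for closed efficient sets of convex sets [14]. The Aubin property and derivatives of efficient maps are studied in [15, 16].

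The fixed-point description in [9] suggests what should replace the scalar solution function. We ask for a **Lipschitz** map $R$ such that

$$R(x,y)\in\Phi(x),\qquad R(x,y)=y\ \text{ whenever }y\in\Phi(x). \tag{1.1}$$

Then (SVBOP) becomes the minimization of $F(x,R(x,y))$ subject only to $x\in X$. Such parametrizations are classical for Lipschitz maps with convex values [17, Chapter 9].

Our main result, Theorem 4.1, gives $R$ locally for $C^2$ constraints and max-type objectives. It assumes multiobjective forms of the conditions in [3, 4], together with strict efficiency, which excludes distant competitors. For smooth objectives, no rank condition is placed on their gradients. To our knowledge, the result is new even for strongly convex quadratic objectives under general linear constraints.

The main difficulty comes from constraints and kinks. Nearby efficient points can have very different weights, and when these are interpolated the active set can change arbitrarily fast. We construct weights that slow down near every such change. Exponential convexification, the decomposition by active sets and Whitney covers are known tools, credited where they are used.

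Section 2 states the assumptions. Section 3 shows that the Charnes–Cooper map cannot serve as $R$ and studies a local scalarization. Section 4 constructs $R$. Section 5 gives the reformulation and examples, and Section 6 concludes.

## 2. Preliminaries

Write $z=(x,y)\in\mathbb R^d$, where $d=n+m$, and $E=\operatorname{gph}\Phi$. A point $y\in\Upsilon(x)$ is efficient if $f(x,w)=f(x,y)$ for all $w\in\Xi(x,y)$. The Euclidean norm is $|\cdot|$, and $\Delta$ is the unit simplex in $\mathbb R^s$. The letter $C$ denotes constants that may change from line to line.

Throughout, $A_0,\dots,A_s$ are disjoint finite sets, the functions $h_a$ are $C^2$, and

$$f_k=\max_{a\in A_k}h_a\quad(1\le k\le s),\qquad \Upsilon(x)=\{y:h_a(x,y)\le0,\ a\in A_0\}.$$

Let $e_1,\dots,e_s$ be the unit vectors of $\mathbb R^s$, and put $e_0=0$ and $f_0=0$. For $a\in A_k$, define

$$\sigma_a=f_k-h_a,\qquad c_a(z)=(\nabla_yh_a(z),e_k).$$

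The index $a$ is *active* at $z$ if $\sigma_a(z)=0$.

**Definition 2.1.** Let $\bar z=(\bar x,\bar y)\in E$ have active index set $A$, and let

$$\mathcal M=\Big\{\xi\in\mathbb R^A_+:\sum_a\xi_ac_a(\bar z)\in\{0\}\times\Delta\Big\}.$$

We call $\bar z$ *regular* if the following conditions hold.

- **(A1) Mangasarian–Fromovitz condition.** The vectors $\nabla_yh_a(\bar z)$, $a\in A\cap A_0$, are positively linearly independent.
- **(A2) Constant rank.** For each $J\subseteq A$, the family $(c_a(z))_{a\in J}$ has constant rank near $\bar z$.
- **(A3) Strong second-order condition.** If $\xi\in\mathcal M$, $u\ne0$, and $\langle\nabla_yh_a(\bar z),u\rangle=0$ whenever $\xi_a>0$, then $\sum_a\xi_a\langle u,\nabla^2_{yy}h_a(\bar z)u\rangle>0$.
- **(A4) Strict efficiency.** Every neighborhood of $\bar y$ contains $\Xi(z)$ for all $z\in\operatorname{gph}\Upsilon$ sufficiently near $\bar z$.

**Remark 2.1.**

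(i) For smooth objectives, (A2) is the usual constant rank condition on the constraints alone. If also $s=1$, then (A1)–(A3) are the assumptions of [3].

(ii) Condition (A2) is automatic if the constraints are affine and each $f_k$ is a $C^2$ function $\varphi_k$ plus a convex piecewise affine function. Indeed, the $c_a(z)$ are then images of fixed vectors under the invertible map $(u,t)\mapsto(u+\sum_kt_k\nabla_y\varphi_k(z),t)$.

(iii) Since $\Xi$ has a closed graph, (A4) holds if $\Xi(\bar z)=\{\bar y\}$ and $\Xi$ is locally bounded.

(iv) Nonconvex fronts are allowed. For $f=(y_1,-y_1-y_1^2+y_2^2)$ and $|y_1|\le1/4$, the origin is regular but minimizes no weighted sum.

**Definition 2.2.** An *efficient retraction* on $W\subseteq\mathbb R^d$ is a map $R:W\to\mathbb R^m$ satisfying (1.1).

We use the following observation, which goes back to Hager [18].

**Lemma 2.1.** *If a convex set is covered by finitely many subsets, on each of which a given continuous map is $K$-Lipschitz, then the map is $K$-Lipschitz.*

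*Proof.* Restrict to a segment and replace the subsets by their closures. One of them contains the initial point and some later point. Move to its last point and repeat. No subset is used twice, and adding the resulting estimates proves the claim. □

## 3. Scalarization of the lower-level problem

A single bound constraint can rule out every Lipschitz map that retains the Charnes–Cooper dominance constraints.

**Proposition 3.1.** *Let $n=1$, $m=s=2$, and*

$$f_1=|y-(0,-1)|^2,\qquad f_2=|y-(2x,1)|^2,\qquad \Upsilon(x)=\{y:y_2\ge0\}.$$

*The origin is regular. However, every efficient retraction near the origin with $R(z)\in\Xi(z)$ on $\operatorname{gph}\Upsilon$ satisfies*

$$|R(x,0,x^2)-R(x,0,0)|\ge x/4\quad\text{for small }x>0.$$

*The same estimate holds for $S$, and $\Xi$ lacks the Aubin property at the origin.*

*Proof.* Regularity follows from strong convexity and Remark 2.1. Minimizing weighted sums gives

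$$\Phi(x)=\{(2x\theta,\max\{0,2\theta-1\}):0\le\theta\le1\}. \tag{3.1}$$

Let $0<x\le1$ and $w\in\Phi(x)\cap\Xi(x,0,x^2)$. If $w_2>0$, then $w_1\ge x$. Otherwise,

$$(2x-w_1)^2+1\le4x^2+(1-x^2)^2,$$

so $w_1\ge x/4$. Such points $w$ tend to zero with $x$ by (A4), whereas $\Xi(x,0,0)=\{0\}$. All assertions follow. □

Until the end of the proof of Theorem 4.2, fix a regular point $\bar z$. Inactive indices have no effect near $\bar z$, so we omit them from local formulas. Efficiency always refers to the original problem. Subtracting constants from the objectives, we assume $h_a(\bar z)=0$ for all $a\in A$. Put $(\pi\xi)_k=\sum_{a\in A_k}\xi_a$ for $1\le k\le s$.

We convexify by an increasing transformation, in the spirit of [19]. For $\beta>0$ and $b\in\mathbb R^A$, let

$$\gamma(t)=\frac{e^{\beta t}-1}{\beta},\qquad H_a(x,w,b)=\gamma(h_a(x,w)+b_a),\qquad L(x,w,b,\xi)=\sum_a\xi_aH_a(x,w,b).$$

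For $\omega=(x,b,v)$ near $\bar\omega=(\bar x,0,0)$, $\lambda\in\Delta$, and a closed ball $B$ centered at $\bar y$, consider

$$\min_{w\in B}\ \sum_{k=1}^s\lambda_k\max_{a\in A_k}H_a(x,w,b)-\langle v,w\rangle\quad\text{s.t.}\quad H_a(x,w,b)\le0,\ a\in A_0. \tag{3.2}$$

An index is active in (3.2) if it attains its maximum or its constraint is tight. A feasible $w$ is a *KKT point* if some $\xi\ge0$, supported on active indices, satisfies $\nabla_wL=v$ and $\pi\xi=\lambda$.

**Lemma 3.1.** *There are $\beta,\alpha,\epsilon>0$ and a ball $B$ with the following properties on the convex set*

$$D=\{(\omega,\lambda):|\omega-\bar\omega|\le\epsilon,\ \lambda\in\Delta,\ \operatorname{dist}(\lambda,\pi\mathcal M)\le\epsilon\}.$$

*(i) Problem (3.2) has a unique solution $w(\omega,\lambda)$, which is its only KKT point. This solution is continuous on $D$ and tends to $\bar y$ uniformly as $\epsilon\to0$. Its multipliers $\xi$ are uniformly bounded, and for each of them $L(x,\cdot,b,\xi)$ is $\alpha$-strongly convex on $B$.*

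*(ii) The point $w(x,\lambda):=w((x,0,0),\lambda)$ belongs to $\Phi(x)$.*

*(iii) A point $z$ near $\bar z$ lies in $E$ if and only if $y$ is a KKT point for $\omega=(x,0,0)$ and some $\lambda\in\Delta$. The set $E$ is closed near $\bar z$.*

*Proof.* If $z\in E$, then $y$ minimizes $\max_k[\gamma(f_k(x,\cdot))-\gamma(f_k(z))]$ on $\Upsilon(x)$. Condition (A1) persists near $\bar z$, so the multiplier rule gives the necessity in (iii). In particular, $\mathcal M\ne\emptyset$.

By (A1), $\mathcal M$ is compact. Moreover, for sequences with $\xi\ge0$ and $\pi\xi\in\Delta$,

$$(x,w,b)\to(\bar z,0),\quad \nabla_wL(x,w,b,\xi)\to0\quad\Longrightarrow\quad\operatorname{dist}(\xi,\mathcal M)\to0. \tag{3.3}$$

Indeed, normalizing an unbounded sequence of such $\xi$ would contradict (A1).

At $(\bar z,0)$ we have

$$\nabla^2_{ww}L=\sum_a\xi_a\big(\nabla^2_{yy}h_a+\beta\nabla_yh_a\nabla_yh_a^\top\big).$$

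The pairs $(\xi,u)\in\mathcal M\times\{|u|=1\}$ at which this quadratic form is positive form an open set that increases with $\beta$. By (A3), these sets cover the compact product. We can therefore fix $\beta$ so that the Hessian is positive definite for all $\xi\in\mathcal M$.

Continuity and (3.3) now give $B$, $\alpha$ and $\epsilon$ for which all KKT multipliers have the boundedness and strong convexity properties in (i). On the feasible set, the objective of (3.2) is at least $L-\langle v,\cdot\rangle$, with equality at the corresponding KKT point. Hence any KKT point is the unique solution.

Suppose $(\omega,\lambda)\to(\bar\omega,\bar\lambda)$ with $\bar\lambda\in\pi\mathcal M$. By (A1), there are feasible points tending to $\bar y$. Thus solutions exist, and they tend to $\bar y$, the unique solution of the limit problem. For small $\epsilon$ they are interior to $B$ and are KKT points. Limits of KKT pairs are KKT pairs, so uniqueness gives continuity. This proves (i).

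For small $\epsilon$, (A4) gives $\Xi(x,w(x,\lambda))\subseteq B$. Every point of this set solves (3.2), so the set is a singleton. This proves (ii). Sufficiency in (iii) follows from (3.3), (i) and (ii). Closedness follows from boundedness of the multipliers. □

As in [3, 4], we next decompose the solution map according to active sets. Call $J\subseteq A$ *admissible* if it meets each $A_k$, $k\ge1$, and $(c_a(\bar z))_{a\in J}$ is linearly independent. A KKT point has *type $J$* if $J$ is admissible, all its indices are active, and some multiplier is supported on $J$.

Let $\Gamma_J(x,w,b)$ have columns $(\nabla_wH_a,e_k)$ for $a\in J\cap A_k$. For admissible $J$, it has full column rank near $(\bar z,0)$. The orthogonal projector $\Pi_J(x,w,b)$ onto the orthogonal complement of its range is therefore $C^1$.

**Lemma 3.2.** *After decreasing $\epsilon$, every solution on $D$ has a type. If $w=w(\omega,\lambda)$ and $w'=w(\omega',\lambda')$ both have type $J$, then*

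$$|w-w'|\le C\big(|\omega-\omega'|+|\Pi_J(x,w,b)(0,\lambda'-\lambda)|\big). \tag{3.4}$$

*Consequently, the solution map is Lipschitz on $D$.*

*Proof.* By Carathéodory's theorem, choose a multiplier whose supporting columns are independent. Add one active index from each $A_k$, $k\ge1$, that is not represented. Independence is preserved, because the new column is the only one with a nonzero $e_k$ component.

The factors $\gamma'(h_a+b_a)$ agree on the active indices of each group. Scaling columns and the last $s$ rows therefore turns the chosen columns into $c_a(x,w)$. These vectors are independent, and by (A2) they are independent at $\bar z$. Thus a type exists.

Put $p=(x,w,b)$, $p'=(x',w',b')$ and $\delta=|w-w'|$. Let $\vartheta$ be the expression in parentheses in (3.4). Since $\Pi_J(p)(v,\lambda)=0$, there is $\eta\in\mathbb R^J$ with

$$|\Gamma_J(p)\eta-(v',\lambda')|\le\vartheta.$$

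Let $\xi'\in\mathbb R^J_+$ be a multiplier of $w'$, and put $\nu=\xi'-\eta$. From $\Gamma_J(p')\xi'=(v',\lambda')$ we obtain

$$|\pi\nu|\le\vartheta,\qquad|\nu|\le C(\vartheta+\delta).$$

Strong convexity and Taylor's formula give

$$\begin{aligned}
\alpha\delta^2&\le\langle\nabla_wL(x',w,b',\xi')-v',w-w'\rangle\\
&\le\langle\nabla_wL(p,\nu),w-w'\rangle+C\vartheta\delta\\
&\le L(p,\nu)-L(p',\nu)+C|\nu|(\vartheta+\delta^2)+C\vartheta\delta.
\end{aligned}$$

For $a\in J\cap A_k$, the difference $H_a(p)-H_a(p')$ depends only on $k$, and it vanishes for $k=0$. Hence

$$|L(p,\nu)-L(p',\nu)|\le C|\pi\nu|(\vartheta+\delta).$$

It follows that $\alpha\delta^2\le C(\vartheta+\delta)(\vartheta+\delta^2)$. Decrease $\epsilon$ so that $\delta\le1$ and $C\delta\le\alpha/2$. Then $\delta^2\le C(\vartheta^2+\vartheta\delta)$, which proves (3.4). Lemma 2.1 gives the last assertion. □

Define $M(z)\xi=\nabla_wL(x,y,0,\xi)$. A vector $\xi\ge0$ with $\pi\xi\in\Delta$ is a *$\rho$-multiplier at $z$* if

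$$|M(z)\xi|\le\rho,\qquad\sigma_a(z)\ge-\rho\ \text{ for all }a,\qquad\sigma_a(z)\le\rho\ \text{ whenever }\xi_a>0.$$

By Lemma 3.1, a point near $\bar z$ lies in $E$ exactly when it has a $0$-multiplier.

**Lemma 3.3.** *For $z,z'$ near $\bar z$ and small $\rho$, the $\rho$-multipliers at $z$ form a convex, uniformly bounded set. Each such $\xi$ is a $(\rho+C|z-z'|)$-multiplier at $z'$. Moreover, $w(x,\pi\xi)$ is defined and*

$$|w(x,\pi\xi)-y|\le C\rho.$$

*Proof.* Convexity is immediate, and boundedness follows from (3.3). The assertion at $z'$ holds because $M$ and the $\sigma_a$ are locally Lipschitz.

Set $b_a=\sigma_a(z)$ if $\xi_a>0$, and $b_a=\min\{0,\sigma_a(z)\}$ otherwise. Set $v=\nabla_wL(x,y,b,\xi)$. Then $|b|+|v|\le C\rho$, and $y$ is a KKT point for $((x,b,v),\pi\xi)$. This parameter lies in $D$ by (3.3). Lemmas 3.1 and 3.2 give the estimate. □

## 4. Lipschitz retractions onto the efficient set

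**Theorem 4.1.** *Every regular point of $\operatorname{gph}\Phi$ has a neighborhood on which there is a Lipschitz efficient retraction.*

We first reduce the theorem to a choice of weights. For $\lambda\ge0$ with $|\lambda|_1\ge1$, write $w(x,\lambda)=w(x,\lambda/|\lambda|_1)$. Define the matrix $P_J(z)$ by

$$P_J(z)\lambda=\Pi_J(x,y,0)(0,\lambda).$$

If $w=w(x,\lambda)$ has type $J$, then $P_J(x,w)\lambda=0$. Consequently, (3.4) also holds for these unnormalized weights when the perturbations $b,v,b',v'$ vanish. A dot will denote differentiation along a line at unit speed.

**Lemma 4.1.** *Near $\bar z$, let $r\ge0$ be Lipschitz with zero set $E$. Let $\lambda:\{r>0\}\to\mathbb R^s_+$ be locally Lipschitz, with $|\lambda|_1\ge1$. Put*

$$R(z)=w(x,\lambda(z))\ \text{ if }r(z)>0,\qquad R(z)=y\ \text{ if }r(z)=0. \tag{4.1}$$

*Assume that:*

- *(W1) $\lambda(z)/|\lambda(z)|_1=\pi\xi$ for some $Cr(z)$-multiplier $\xi$ at $z$;*
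- *(W2) almost everywhere on each segment in $\{r>0\}$, we have $|P_J(x,R(z))\dot\lambda|\le C$ for every type $J$ of $R(z)$.*

*Then $R$ is a Lipschitz efficient retraction near $\bar z$.*

*Proof.* By (W1) and Lemmas 3.1 and 3.3, $R$ is an efficient retraction and

$$|R(z)-y|\le Cr(z). \tag{4.2}$$

Consider a segment $[z,z']$ in a small ball around $\bar z$. If it meets $E$, then $r(z)+r(z')\le C|z-z'|$, and (4.2) gives the Lipschitz estimate.

Otherwise, $R$ is absolutely continuous on the segment by Lemma 3.2. A subset of a line has only countably many isolated points. Thus almost every point of the segment is a limit of other points with a type $J$ in common with it. Taking difference quotients in (3.4) gives

$$|\dot R|\le C(1+|P_J(x,R(z))\dot\lambda|)\le C$$

almost everywhere. Integration completes the proof. □

Averaging the weights of nearby efficient points gives (W1), but need not give (W2). In (3.1), the weights $\theta=0$ and $\theta=(1+x)/2$ produce points at a distance of order $x$. Linear interpolation of the weights over that distance moves the solution at speeds of order $1/x$.

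The next lemma corrects this. Its induction is in the spirit of the reparametrization arguments of semialgebraic geometry [20, 21]. Put $\tau(t)=\max\{-1,\min\{1,t\}\}$. A *selection* of finitely many maps is a map that agrees with one of them at each point.

**Lemma 4.2.** *For all $d,N$ and $\varepsilon>0$ there is $C$ with the following property. Given any affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^d$, there is a continuous selection $\Psi:\mathbb R^d\to\mathbb R^d$ of at most $C$ affine maps such that $|\Psi-\mathrm{id}|\le\varepsilon$, and $\Psi$ and all $\tau(\ell_i\circ\Psi)$ are $C$-Lipschitz.*

The constant does not depend on the slopes of the $\ell_i$.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Discard constant functions. Since $N$ sufficiently thin equatorial bands cannot cover the sphere, some direction makes an angle bounded away from zero with every hyperplane $\{\ell_i=0\}$. The bound depends only on $d$ and $N$.

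Take this direction as the last coordinate axis. After changing signs,

$$\ell_i(u,t)=\frac{t-\mu_i(u)}{\delta_i},\qquad\delta_i>0,$$

where the $\mu_i$ are affine with uniformly bounded slopes. Apply the induction hypothesis, with $\varepsilon/2$, to the functions $(\mu_i-\mu_j)/(\delta_i+\delta_j)$. Call the resulting map $\Psi'$, and put $\tilde\mu_i=\mu_i\circ\Psi'$.

Define $T=T(u,t)$ by the equation

$$T+\frac{\varepsilon}{2N}\sum_i\tau\Big(\frac{T-\tilde\mu_i(u)}{\delta_i}\Big)=t, \tag{4.3}$$

whose left side is strictly increasing in $T$. Set $\Psi(u,t)=(\Psi'(u),T)$. This map is continuous and moves points by at most $\varepsilon$. Choosing a piece of $\Psi'$ and a piece of each $\tau$ determines an affine formula for it. Thus the number of formulas is bounded.

Along a line, all these functions are piecewise affine. At a point of differentiability, let $q_i$ be the derivative of $\tau(\ell_i\circ\Psi)$, and let $I=\{i:|T-\tilde\mu_i|<\delta_i\}$. Then $q_i=0$ for $i\notin I$, and

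$$q_i=\frac{\dot T-\dot{\tilde\mu}_i}{\delta_i}\quad(i\in I),\qquad\dot T+\frac{\varepsilon}{2N}\sum_{i\in I}q_i=\dot t.$$

Hence $\dot T$ is a convex combination of $\dot t$ and the $\dot{\tilde\mu}_i$. Both $\dot T$ and $\sum_iq_i$ are therefore bounded.

For $i,j\in I$ we have $|\tilde\mu_i-\tilde\mu_j|<\delta_i+\delta_j$. The induction hypothesis gives

$$|\dot{\tilde\mu}_i-\dot{\tilde\mu}_j|\le C(\delta_i+\delta_j).$$

If $I\ne\emptyset$, choose $j\in I$ with the least $\delta_j$. Then $q_i=(\delta_j/\delta_i)q_j+O(1)$ for $i\in I$. Summing bounds $q_j$, because $\sum_{i\in I}\delta_j/\delta_i\ge1$. Every $q_i$ is therefore bounded. □

We apply this at all scales by means of a Whitney cover [22, Chapter VI]. Let $E_0\subseteq\mathbb R^d$ be nonempty and closed, let $O$ be its complement, and let $r$ be the distance to $E_0$ in the maximum norm.

Choose a maximal disjoint family of open cubes with centers $z_i\in O$ and radii $r(z_i)/40$. The concentric open cubes $Q_i$ of radii $\rho_i=r(z_i)/10$ cover $O$. On the enlarged cube $4Q_i$ we have $6\rho_i\le r\le14\rho_i$. By comparing volumes, each $4Q_i$ meets boundedly many others. The cubes $4Q_i$ therefore split into $\kappa=\kappa(d)$ classes, each consisting of disjoint cubes. Put

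$$\chi_i(z)=\max\{0,\min\{1,3-|z-z_i|_\infty/\rho_i\}\}.$$

This function equals $1$ on $2Q_i$ and vanishes outside $3Q_i$.

Call a continuous map on $O$ *simple* if, on each $Q_i$, it is a selection of affine maps whose number is bounded independently of $i$. The same then holds on each $4Q_i$.

**Lemma 4.3.** *Let $\lambda^0:O\to\mathbb R^s$ be simple. For each $i$, let $\mathcal F_i$ be a set of at most $N$ linear forms on $\mathbb R^s$. There are a map $\Psi:O\to O$ and a constant $C$ such that*

$$|\Psi(z)-z|_\infty\le r(z)/11, \tag{4.4}$$

*and on each $Q_i$ the map $\Psi$ is $C$-Lipschitz and $\tau(\ell\circ\lambda^0\circ\Psi)$ is $C/\rho_i$-Lipschitz for every $\ell\in\mathcal F_i$.*

*Proof.* Fix $\varepsilon>0$ with $(1+\varepsilon)^\kappa-1\le1/11$. We construct simple maps $\lambda^j=\lambda^{j-1}\circ\Psi^j$ for $j=1,\dots,\kappa$.

Let $4Q_i$ belong to class $j$. On this cube, the functions $\ell\circ\lambda^{j-1}$, $\ell\in\mathcal F_i$, are selections of boundedly many affine functions. Apply Lemma 4.2 to all these affine functions, after rescaling by $\rho_i$. This gives a $C$-Lipschitz map $\Psi_i$ that moves points by at most $\varepsilon\rho_i$.

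On $4Q_i$, define $\Psi^j(z)-z$ by clipping each coordinate of $\Psi_i(z)-z$ to the interval

$$[-\varepsilon\rho_i\chi_i(z),\ \varepsilon\rho_i\chi_i(z)].$$

Outside the cubes of class $j$, put $\Psi^j(z)=z$. The map $\Psi^j$ is simple and locally $C$-Lipschitz, and it moves $z$ by at most $\varepsilon r(z)$ in the maximum norm. It maps each $Q_l$ into $2Q_l$, so $\lambda^j$ is simple.

For $i$ in class $j$, we have $\Psi^j=\Psi_i$ on $2Q_i$, with values in $4Q_i$. Lemma 2.1 shows that $\tau(\ell\circ\lambda^j)$ is $C/\rho_i$-Lipschitz on $2Q_i$ for $\ell\in\mathcal F_i$.

Set $\Psi=\Psi^1\circ\cdots\circ\Psi^\kappa$. The choice of $\varepsilon$ gives (4.4), also for every partial composition. In particular, $\Psi^{j+1}\circ\cdots\circ\Psi^\kappa$ is a $C$-Lipschitz map of $Q_i$ into $2Q_i$. The estimate obtained at step $j$ therefore holds on $Q_i$ for the final map, with a larger constant. □

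*Proof of Theorem 4.1.* Let $E_0$ be the intersection of $E$ with a small closed ball around $\bar z$. It is compact by Lemma 3.1. For each $i$, choose a $0$-multiplier $\xi_i$ at a point of $E_0$ nearest to $z_i$, and define

$$\lambda^0=\sum_i\chi_i\,\pi\xi_i.$$

This map is simple, satisfies $1\le|\lambda^0|_1\le C$, and is $C/\rho_i$-Lipschitz on $2Q_i$.

Let $\lambda=\lambda^0\circ\Psi$, where for the moment $\Psi$ is any map satisfying (4.4). Every $\xi_l$ contributing to $\lambda(z)$ is a $0$-multiplier at a point within $Cr(z)$ of $z$. Lemma 3.3 gives (W1) and (4.2) near $\bar z$, with constants independent of $\Psi$.

Hence there is $K$, also independent of $\Psi$, such that

$$|P_J(z_i)\lambda(z)|=\big|[P_J(z_i)-P_J(x,R(z))]\lambda(z)\big|<K\rho_i \tag{4.5}$$

whenever $z\in Q_i$ is near $\bar z$ and $R(z)$ has type $J$.

Let $\mathcal F_i$ consist of the rows of $P_J(z_i)/(K\rho_i)$ for all admissible $J$. Take $\mathcal F_i=\emptyset$ if $z_i$ lies outside the neighborhood where these matrices are defined. Now choose $\Psi$ by Lemma 4.3.

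By (4.5), the truncations associated with a type $J$ of $R(z)$ have no effect near $z$. Thus $|P_J(z_i)\dot\lambda|\le C$ at points of differentiability. Since also $|\dot\lambda|\le C/\rho_i$,

$$|P_J(x,R(z))\dot\lambda|\le|P_J(z_i)\dot\lambda|+C\rho_i|\dot\lambda|\le C.$$

This is (W2), and Lemma 4.1 applies. □

The preceding construction uses the unknown set $E$. Suppose now that the vectors $c_a(\bar z)$, $a\in A$, are linearly independent. For smooth objectives, this means only that the active constraint gradients are independent. The weights can then be computed from function values and first derivatives at $z$.

Let $N=|A|$, and let $r(z)$ now be the least $\rho$ for which $z$ has a $\rho$-multiplier. It suffices to consider supports contained in the sets $\{a:\sigma_a(z)\le t\}$, so finding $r(z)$ requires at most $N$ convex least-squares problems. For $r=r(z)>0$, proceed as follows.

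1. For $I\subseteq A$, let $\theta_I$ be the length of the set of $t\in[1,2]$ for which $\{a:\sigma_a(z)\le tr\}=I$. These numbers sum to one, and at most $N$ are positive.
2. For $\theta_I>0$, let $\xi^I$ solve
$$\min\Big\{\frac{|M(z)\xi|^2}{2r^2}-\sum_{a\in I}\log\xi_a:\ \xi\in\mathbb R^I,\ \xi>0,\ \pi\xi\in\Delta\Big\}.$$
3. Let $\phi_I\ge0$ be the unique solution of
$$\phi_I+\sum_{a\in I}\frac{\phi_I\xi^I_a}{r+\phi_I\xi^I_a}=N(N+1)\theta_I. \tag{4.6}$$
4. Put $\eta=\sum_I\phi_I\xi^I$ and $\lambda(z)=\pi\eta$, where $\phi_I=0$ if $\theta_I=0$.

**Theorem 4.2.** *Let $\bar z$ be regular, with $(c_a(\bar z))_{a\in A}$ linearly independent. For these weights, (4.1) is a Lipschitz efficient retraction near $\bar z$.*

*Proof.* Lemma 3.3 shows that $r$ is Lipschitz near $\bar z$, with zero set $E$. Independence gives

$$|\nu|\le C(|M(z)\nu|+|\pi\nu|)\qquad(\nu\in\mathbb R^A). \tag{4.7}$$

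For every $I\not\subseteq A_0$, the problem in step 2 is therefore coercive and strictly convex. By the implicit function theorem, $\xi^I$ and $\phi_I$ are locally Lipschitz on $\{r>0\}$. Some $\theta_I$ is at least $1/N$, and then $\phi_I\ge1$. Hence $1\le|\lambda|_1\le N(N+1)$.

Suppose $\theta_I>0$, and write $\xi=\xi^I$ and $M=M(z)$. Optimality means that

$$r^{-2}\langle M\xi,M\nu\rangle=\sum_{a\in I}\nu_a/\xi_a\quad\text{for all }\nu\in\mathbb R^I\text{ with }\sum_k(\pi\nu)_k=0. \tag{4.8}$$

The set $I$ contains the support of an $r$-multiplier $\hat\xi$. Taking $\nu=\hat\xi-\xi$ gives $|M\xi|^2\le r|M\xi|+Nr^2$. Thus $\xi$ is a $Cr$-multiplier, and (W1) follows by convexity.

Differentiate (4.8) and then take $\nu=\dot\xi$. The number $G\ge0$ defined by $G^2=|M\dot\xi|^2/r^2+\sum_a(\dot\xi_a/\xi_a)^2$ satisfies

$$G^2=r^{-2}\Big[\frac{2\dot r}{r}\langle M\xi,M\dot\xi\rangle-\langle\dot M\xi,M\dot\xi\rangle-\langle M\xi,\dot M\dot\xi\rangle\Big]\le\frac{CG}{r}.$$

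Therefore $|M\dot\xi|\le C$ and $|\dot\xi_a|\le C\xi_a/r$.

The number $\theta_I$ is a Lipschitz function of the ratios $\sigma_a/r$ clipped to $[1,2]$, so $|\dot\theta_I|\le C/r$. Put $q_a=\phi_I\xi_a/r$. Differentiating (4.6) gives

$$\frac{|\dot\phi_I|}{\phi_I}\Big(\phi_I+\sum_{a\in I}\frac{q_a}{(1+q_a)^2}\Big)\le\frac Cr.$$

Hence $|\dot\phi_I|\le C/r$ and $|\dot\phi_I|\xi_a\le C(1+q_a)^2$. Where $\phi_I=0$, its derivative vanishes if it exists. Summing over $I$ yields

$$|\dot\eta|\le C/r,\qquad|M\dot\eta|\le C,\qquad|\dot\eta_a|\le C(1+\eta_a/r)^2. \tag{4.9}$$

Put $\hat z=(x,R(z))$. By (4.2), we have $|M(\hat z)\eta|\le Cr$ and $|M(\hat z)\dot\eta|\le C$. Let $J$ be a type of $R(z)$, with multiplier $\zeta\in\mathbb R^J_+$ scaled so that $\pi\zeta=\lambda$. Applying (4.7) at $\hat z$ gives $|\eta-\zeta|\le Cr$. By (4.9), $|\dot\eta_a|\le C$ for $a\notin J$.

Finally, $(M(\hat z)\dot\eta,\dot\lambda)=\Gamma_A(\hat z,0)\dot\eta$, and $\Pi_J(\hat z,0)$ annihilates the columns indexed by $J$. Therefore

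$$|P_J(\hat z)\dot\lambda|\le|M(\hat z)\dot\eta|+C\sum_{a\notin J}|\dot\eta_a|\le C.$$

This proves (W2). □

We now return to the full index sets and combine the local maps.

**Theorem 4.3.**

*(a) If $Z\subseteq E$ is compact and consists of regular points, there is a Lipschitz efficient retraction on a neighborhood of $Z$.*

*(b) Let $X$ be compact. Suppose that the constraints are convex in $y$ and satisfy Slater's condition for each $x\in X$, and that the matrices $\nabla^2_{yy}h_a$, $a\notin A_0$, are uniformly positive definite. If (A2) holds at every point of $E_X=E\cap(X\times\mathbb R^m)$, there is a Lipschitz efficient retraction on all of $X\times\mathbb R^m$.*

*Proof.* (a) Choose finitely many local retractions $R_i$ and Lipschitz cutoffs $\psi_i$, compactly supported in their domains, such that the interiors of the sets $\{\psi_i=1\}$ cover $Z$. The maps

$$G_i(z)=(x,\ y+\psi_i(z)(R_i(z)-y))$$

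are Lipschitz, preserve $x$, and fix $E$ pointwise. Apply them successively. A point sufficiently near $Z$ lies, at some stage $i$, in $\{\psi_i=1\}$. It is then sent into $E$ and remains fixed. The second component $R_0$ of the composition is the required map.

(b) Slater's condition gives (A1), and strong convexity gives (A3) and (A4). Thus every point of $E_X$ is regular. Define

$$w^*(x,y)=\operatorname*{argmin}_{w\in\Upsilon(x)}\ \max_k[f_k(x,w)-f_k(x,y)].$$

Strong convexity and Slater's condition make this map single-valued and continuous on $X\times\mathbb R^m$. Uniqueness makes it an efficient retraction. In particular, $E_X$ is closed.

The set $E_X$ is also bounded. Indeed, feasible points can be chosen in a bounded set for all $x\in X$, and an efficient point is no worse than such a point in at least one of the uniformly coercive objectives.

By (a), $R_0$ is defined on a closed $\delta$-neighborhood of $E_X$. Choose a closed ball $B_0$ with $E_X\subseteq X\times B_0$. On this compact product, choose a Lipschitz map $p$ with $|p-w^*|\le\delta$. Choose also a Lipschitz function $0\le\psi\le1$ that equals one on $E_X$ and vanishes where $|w^*-y|\ge\delta$.

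Then $q=\psi y+(1-\psi)p$ is within $\delta$ of $w^*$ and equals $y$ on $E_X$. The required map is

$$R(x,y)=R_0\big(x,q(x,\operatorname{proj}_{B_0}y)\big).\qquad\square$$

## 5. Reformulation and necessary optimality conditions

For a Lipschitz efficient retraction $R$, consider

$$\min_{x,y}\ \widehat F(x,y):=F(x,R(x,y))\quad\text{s.t.}\quad x\in X. \tag{5.1}$$

**Theorem 5.1.** *Let $\bar z$ be a regular feasible point of (SVBOP), let $R$ be given by Theorem 4.1, and let $F$ be $\ell$-Lipschitz near $\bar z$. The following are equivalent:*

*(a) $\bar z$ solves (SVBOP) locally;*

*(b) $\bar z$ solves (5.1) locally;*

*(c) $\bar z$ locally minimizes $F(x,y)+\ell|y-R(x,y)|$ subject to $x\in X$.*

*In this case, with the limiting subdifferential and normal cone,*

$$0\in\partial\widehat F(\bar z)+N(\bar x,X)\times\{0\}.$$

*Moreover, the stationarity condition $F(z)\ge F(\bar z)-o(|z-\bar z|)$ on the feasible set of (SVBOP) is equivalent to the same condition for $\widehat F$ on $X\times\mathbb R^m$.*

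*Proof.* For $x\in X$, the map $z\mapsto(x,R(z))$ takes feasible values and fixes feasible points. It also satisfies $|(x,R(z))-\bar z|\le C|z-\bar z|$. This proves that (a) implies (b), and it proves the last assertion.

The inequality $F+\ell|y-R|\ge\widehat F$ shows that (b) implies (c). Restricting to feasible points shows that (c) implies (a). The inclusion is the Fermat rule for a Lipschitz function on a closed set [23]. □

**Remark 5.1.** The equivalence concerns points of $E$. Any other candidate for (5.1) should first be replaced by $(x,R(x,y))$, which leaves its objective value unchanged.

The weighted reformulation does not have this equivalence. For $f=(y^2,(y-x)^2)$, $X=\mathbb R_+$ and $F=x-2y$, it minimizes $x(1-2\lambda_2)$. The point $(x,\lambda_2)=(0,0)$ is a local minimizer, although $F$ decreases along the feasible ray $y=x$.

**Corollary 5.1.** *At a regular point, $\Phi$ has the Aubin property, and any two nearby points $z,z'\in E$ are joined in $E$ by a path of length at most $C|z-z'|$ lying over $[x,x']$. Under the assumptions of Theorem 4.3(b), every Lipschitz selection of $\Phi$ on a subset of $X$ extends to a Lipschitz selection on $X$.*

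*Proof.* For $y\in\Phi(x)$, the point $R(x',y)\in\Phi(x')$ is within $C|x-x'|$ of $y$. For the path, apply $(x,y)\mapsto(x,R(x,y))$ to $[z,z']$. For the last assertion, extend the selection coordinatewise to a Lipschitz map $u$ and take $R(x,u(x))$. □

The next example shows that (A2) cannot be omitted. It also shows that the conclusion of Theorem 4.1 is strictly stronger than the Aubin property.

**Example 5.1.** Let $y=(u,v)$ be unconstrained, and let

$$f_{1,2}(x,y)=\max\{v,-v,u^2\}+(u-x)^2\pm v/2.$$

At the origin, every piece has a gradient that is a nonzero multiple of $(0,1)$, and a positive second derivative in $u$. Thus (A3) holds. Condition (A1) is void, and (A4) follows from $f_1+f_2\ge2|v|+2(u-x)^2$.

The weighted sums are $\max\{|v|,u^2\}+(u-x)^2-tv$, with $|t|\le1/2$. For $t\ne0$, the unique minimizer has $u=x/(2-|t|)$ and $v=\operatorname{sign}(t)u^2$. For $t=0$, the minimizers have $u=x/2$ and $|v|\le u^2$. By convexity, for $x>0$,

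$$\Phi(x)=\{(u,\pm u^2):x/2\le u\le2x/3\}\ \cup\ \big(\{x/2\}\times[-x^2/4,x^2/4]\big).$$

For all $x$ we have $\Phi(x)=\operatorname{diag}(x,x^2)\Phi(1)$. Hence $\Phi$ is locally Lipschitz in the Hausdorff distance.

The endpoints of this arc are at distance $8x^2/9$, but every path joining them in $\Phi(x)$ has length at least $x/3$. A retraction onto $\Phi(x)$ must therefore have Lipschitz constant at least $3/(8x)$. No Lipschitz efficient retraction exists near the origin.

**Example 5.2.** For $f=(y^2,y^4-4xy)$, the set $\Phi(x)$ is the interval between $0$ and $x^{1/3}$. The Aubin property fails at the origin, although the only violated assumption is (A3), for a single multiplier.

For $s=1$ and $f=(y^2-1)^2+xy$, conditions (A1)–(A3) hold at $(0,1)$. There is no solution near $1$ for $x>0$, so (A4) cannot be omitted either.

## 6. Conclusion

Under (A1)–(A4), the Lipschitz solution function of scalar bilevel programming has a multiobjective counterpart: a Lipschitz retraction onto the efficient set. Like the Charnes–Cooper map, it describes efficiency by a fixed-point equation in the original variables. Local closedness, a linear error bound and exact penalization follow from its construction. Proposition 3.1 shows that the dominance constraints must in general be given up to obtain it.

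The results concern maxima of $C^2$ functions and do not cover arbitrary Lipschitz lower-level data. It remains open whether the explicit rule of Theorem 4.2 has an efficiently computable counterpart under constant rank alone.

## References

[1] H. Bonnel, J. Morgan, Semivectorial bilevel optimization problem: penalty approach, J. Optim. Theory Appl. 131 (2006), 365–382.

[2] S.M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43–62.

[3] D. Ralph, S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, Math. Program. 70 (1995), 159–172.

[4] J. Liu, Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections, SIAM J. Control Optim. 33 (1995), 1040–1060.

[5] S. Dempe, N. Gadhi, A.B. Zemkoho, New optimality conditions for the semivectorial bilevel optimization problem, J. Optim. Theory Appl. 157 (2013), 54–74.

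[6] A. Roy, G. So, Y.-A. Ma, Optimization on Pareto sets: On a theory of multi-objective optimization, arXiv:2308.02145, 2023.

[7] S. Dempe, P. Mehlitz, Semivectorial bilevel programming versus scalar bilevel programming, Optimization 69 (2020), 657–679.

[8] Y. El-Yahyaoui, L. Lafhim, Necessary optimality conditions for a semivectorial bilevel optimization problem via a revisited Charnes-Cooper scalarization, Optimization 74 (2025), 165–188.

[9] Y. El-Yahyaoui, R. El Idrissi, E.M. Kalmoun, L. Lafhim, Charnes-Cooper scalarization to non-smooth semivectorial bilevel optimization problems, J. Nonlinear Var. Anal. 10 (2026), 991–1012.

[10] L. Chen, Q. Xiao, E.H. Fukuda, X. Chen, K. Yuan, T. Chen, Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance, arXiv:2504.02854, 2025.

[11] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, In: M.M. Peixoto (ed.), Dynamical Systems, pp. 531–544, Academic Press, 1973.

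[12] A. Lovison, F. Pecci, Hierarchical stratification of Pareto sets, arXiv:1407.1755, 2014.

[13] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM J. Optim. 30 (2020), 2659–2686.

[14] B. Peleg, Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972), 531–536.

[15] X. Xue, Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in parametric vector optimization, J. Inequal. Appl. 2020 (2020), 231.

[16] N.X.D. Bao, T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints, arXiv:2606.28965, 2026.

[17] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, 1990.

[18] W.W. Hager, Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979), 321–338.

[19] D. Li, Convexification of a noninferior frontier, J. Optim. Theory Appl. 88 (1996), 177–196.

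[20] Y. Yomdin, $C^k$-resolution of semialgebraic mappings, Israel J. Math. 57 (1987), 301–317.

[21] G. Valette, Lipschitz triangulations, Illinois J. Math. 49 (2005), 953–979.

[22] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[23] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.
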